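# How many training examples must a consistent classifier keep?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several Bayes consistent learning rules discard most of the sample and rebuild the classifier from the examples that remain. The number of these examples grows with the sample size. Is this unavoidable when the data distribution has no atoms? We show that the answer depends on the availability of shared randomness. Our first main result is that Devroye's theorem on arbitrarily slow convergence holds even for hand-picked examples. For every Borel learner and every sequence $1/2>a_k\to0$, there is a noiseless non-atomic problem on which *every* choice of $k$ examples from the support gives error at least $a_k$, for every $k$. Our second main result is that if selection and reconstruction share a random seed, then two unlabelled examples suffice for strong consistency under all non-atomic distributions, while one example does not. In both models we find the exact asymptotic amount of information that the retained examples can carry.

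## 1. Introduction

The idea of keeping only a well-chosen part of the training sample goes back at least to Hart's condensed nearest neighbour rule [13]. Littlestone and Warmuth [18] gave it a general form. A *selector* sees the whole sample and retains a few examples, and a *learner* builds a classifier from these examples alone. For a concept class of finite VC dimension, the number of retained examples can be bounded independently of the sample size [20]; see [4] for a recent near-quadratic bound.

Compression is also compatible with convergence to the Bayes error under every distribution. This is known for prototype rules in Euclidean spaces [6, Ch. 19] and in all separable metric spaces [9, 10]; see also [17], and [16] for rates. In each case the number of retained examples is allowed to tend to infinity.

For finitely supported distributions, counting shows that no fixed number will do. Without atoms, counting tells us nothing. The support then contains continuum many $k$-tuples, the digits of a single point can describe any classifier, and a large sample offers the selector many points to choose from. Codes of this kind are familiar in the theory of teaching, where they are excluded by definition [8]. We allow them, and ask: *is there a rule that keeps a bounded number of examples and is consistent under every non-atomic distribution?*

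The question has a quantitative version. By Devroye's theorem [5], the error of any learner trained on $k$ random examples can decrease arbitrarily slowly in $k$. In particular models, selected examples do much better than random ones [19, 24]. *Does an optimal selection guarantee any rate at all?* The closest lower bounds that we know concern finite samples [7], empirical risk minimizers on finite populations [11], or selection by scores [2]. To our knowledge, neither question has been answered.

Our first main result, Theorem 4.1, answers both in the negative. For every learner there is a noiseless non-atomic problem on which the error decreases as slowly as we please, however the examples are chosen from the support. The selector may know the problem, and may even falsify the labels.

Our second main result, Theorem 5.1, says that one random seed reverses the answer. The seed is drawn independently of the data and is known to both selector and learner. Two examples then suffice in every domain. In Euclidean space the seed can be dropped for all distributions not concentrated on a set of Hausdorff dimension zero (Theorem 5.4).

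The difference between the two models can be measured. In the sense of Theorem 6.1, a set of $k$ examples chosen out of $n$ carries about $\log (k-1)!$ bits without a seed, however large $n$ is, and about $(k-1)\log n$ bits with one. In particular, the number two cannot be lowered.

For the upper bounds we move the problem to the Cantor space by a Borel isomorphism, a reduction due to Pestov [22], and use random coding [23]. The deterministic lower bounds rest on Blass's partition theorem for perfect sets [3]. Using Ramsey theory to make an algorithm depend only on order is an idea found in Yao [25] and, in learning theory, in [1]. A different obstruction to Borel compression maps appears in [12].

Sections 2 and 3 contain the model and the combinatorial tools. The results above are proved in Sections 4–6.

## 2. Devroye's theorem and compression rules

The *domain* $\Omega$ is an uncountable complete separable metric space. A *problem* is the law of a random pair $(X,Y)\in\Omega\times\{0,1\}$, and $\mu$ denotes the law of $X$. The problem is *non-atomic* if $\mu$ vanishes on singletons. It is *noiseless* if $Y=f(X)$ for a Borel function $f$, called the target.

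A *classifier* is a Borel function $g\colon\Omega\to[0,1]$, where $g(x)$ is the probability of predicting $1$. Its error is
$$\operatorname{err}(g)=\mathbb E|g(X)-Y|.$$
The infimum of the errors is the Bayes error $\ell^*$. A *learner* is a sequence $\mathcal L$ of Borel maps
$$\mathcal L_k\colon(\Omega\times\{0,1\})^k\times\Omega\to[0,1],\qquad k=0,1,2,\ldots$$
We write $\mathcal L_k(\sigma)$, or $\mathcal L(\sigma)$, for the classifier produced from $\sigma$. Values in $[0,1]$ account for any private coin tosses of the learner.

**Theorem 2.1** (Devroye [5]; see [6, Theorem 7.2]). *Let $1/16\ge a_1\ge a_2\ge\dots$ tend to zero. For every learner on the real line there is a problem with $\ell^*=0$ such that an i.i.d. sample $\sigma_k$ of size $k$ satisfies $\mathbb E\operatorname{err}(\mathcal L(\sigma_k))\ge a_k$ for all $k$.*

A *selector* $\kappa$ measurably assigns to each sample a finite sequence of its terms. The pair $(\kappa,\mathcal L)$ is a *compression rule*. On an i.i.d. sample $\sigma_n$ it outputs $\mathcal L(\kappa(\sigma_n))$, and its *size* is the length of $\kappa(\sigma_n)$. The rule is *consistent* if its error tends to $\ell^*$ in probability, and *strongly consistent* if it does so almost surely.

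In a *seeded* rule, both $\kappa$ and $\mathcal L$ depend, in a jointly Borel way, on a random element $\omega$ of a standard Borel space. The problem is fixed first. The seed $\omega$ is then drawn once, independently of the data, and probabilities refer to both seed and data.

Finite supports must be excluded if the size is to be at most a constant $k$. A set of $m$ points admits $2^m$ targets, whereas for each seed at most $(2m+1)^k$ classifiers can be produced.

## 3. Finite subsets of the Cantor space

Let $\mathbf C=\{0,1\}^{\mathbb N}$ carry the product topology and the lexicographic order. A *Cantor set* is a homeomorphic image of $\mathbf C$. Every uncountable Borel subset of $\Omega$ contains a Cantor set and is Borel isomorphic to $\mathbf C$ [15, Theorems 13.6 and 15.6]. A subset of $\mathbf C$ is *perfect* if it is non-empty, closed and has no isolated points. Such a subset is a Cantor set.

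For a finite binary word $w$, let $[w]$ be the cylinder of sequences beginning with $w$. For $s\ne t$, let $s\wedge t$ be their longest common prefix and $\Delta(s,t)$ its length. Then
$$\Delta(s,u)=\min\{\Delta(s,t),\Delta(t,u)\}\qquad\text{for }s<t<u. \tag{1}$$

A word $w$ *splits* a set if the set meets both $[w0]$ and $[w1]$. A set $\{t_1<\dots<t_q\}$ is split by exactly $q-1$ words, namely the $t_i\wedge t_{i+1}$. A set is *skew* if its splitting words have pairwise different lengths. The *type* of a skew set $\{t_1<\dots<t_q\}$ consists of $q$ and the relative order of the numbers
$$\Delta(t_1,t_2),\ \ldots,\ \Delta(t_{q-1},t_q).$$
There are $(q-1)!$ types of size $q$.

**Lemma 3.1.** *Every perfect set $P\subseteq\mathbf C$ contains finite sets of every type, and contains a skew perfect set.*

*Proof.* Keep a list of disjoint cylinders meeting $P$, starting with $\mathbf C$ alone. A *move* takes a cylinder from the list, extends its word to a word $w$ that splits $P$ and is longer than all those used before, and replaces the cylinder by $[w0]$ and $[w1]$. This is always possible, since $P$ is perfect.

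A type of size $q$ is an ordering of the $q-1$ gaps in $1,\dots,q$. Attach the whole interval $\{1,\dots,q\}$ to $\mathbf C$, and cut the gaps in the prescribed order. Whenever an interval is cut, make a move on its cylinder, and attach the left and right parts to $[w0]$ and $[w1]$. A point of $P$ from each final cylinder gives a set of the required type.

For the second claim, make infinitely many moves, always on an oldest cylinder in the list. The points covered by all the lists form a perfect subset of $P$. Its splitting words are exactly the words used in the moves. ∎

We identify $q$-element sets with increasing $q$-tuples, so that one can speak of Borel colourings.

**Theorem 3.2** (Blass [3]). *For every Borel colouring of the $q$-element subsets of a perfect set with finitely many colours, there is a perfect subset whose $q$-element subsets receive at most $(q-1)!$ colours.*

We use the theorem in the following standard form.

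**Lemma 3.3.** *Let the non-empty subsets with at most $r$ elements of a perfect set $P\subseteq \mathbf C$ be given a Borel colouring with finitely many colours. Then there is a skew perfect $T\subseteq P$ in which the colour of such a set depends only on its type.*

*Proof.* Pass to a skew perfect subset. For $q=1,\dots,r$ in turn, apply Theorem 3.2 to the colouring by the pair (type, colour). On the resulting set, at most $(q-1)!$ pairs occur in size $q$. All $(q-1)!$ types occur, by Lemma 3.1. Hence each type comes with only one colour. ∎

The next lemma describes how the type changes when one point moves. The *rank* of a point in a finite set is its position in increasing order.

**Lemma 3.4.** *Let $T$ be skew and let $Z\subseteq T$ have between $1$ and $r$ elements. Then $T$ can be partitioned into at most $5r^2$ order-convex pieces with the following property. Each piece is either a single point of $Z$, or is disjoint from $Z$ and such that the type of $Z\cup\{t\}$ and the rank of $t$ in $Z\cup\{t\}$ are the same for all $t$ in the piece.*

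*Proof.* The set $Z$ leaves at most $r+1$ gaps in $T$, and the rank of $t$ is constant in each. Let $z^-$ and $z^+$ be the endpoints of a gap; one of them may be absent. Among the numbers defining the type of $Z\cup\{t\}$, only $\Delta(z^-,t)$ and $\Delta(t,z^+)$ depend on $t$. By (1), the first is non-increasing and the second is non-decreasing.

There are no ties, since $T$ is skew. So each comparison involving one of these two numbers changes its outcome at most once, and there are at most $2r-1$ such comparisons. Each gap therefore needs at most $2r$ pieces. The total is at most $2r(r+1)+r\le5r^2$. ∎

## 4. Slow convergence for hand-picked examples

### 4.1. Statement of the result

**Theorem 4.1.** *Let $\mathcal L$ be a learner on $\Omega$, and let $a_0,a_1,\ldots\in[0,1/2)$ tend to zero. There is a noiseless non-atomic problem, with $\mu$ having compact support $S$, such that*
$$\operatorname{err}(\mathcal L_k(\sigma))\ge a_k\qquad\text{for every $k$ and every }\sigma\in(S\times\{0,1\})^k.$$

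Sample points lie in $S$ almost surely. Taking all $a_k$ positive, we obtain the answer to our first question.

**Corollary 4.2.** *For every compression rule without a seed, there is a noiseless non-atomic problem on which either the rule is inconsistent or its size tends to infinity in probability.* ∎

**Remark 4.3.** Thus even a bound on the size that depends on the problem is impossible. On the other hand, any prescribed growth to infinity is enough: retain the first $k_n$ examples and apply a universally consistent learner. The constant $1/2$ is also best possible, since a fair coin has error $1/2$.

### 4.2. One step of the construction

**Lemma 4.4.** *Let $k\ge1$ and $0<\varepsilon<1/2$. Let $\mathcal G$ be a finite family of Borel functions $\Omega^k\times\Omega\to[0,1]$, and let $Q_0,\dots,Q_s\subseteq\Omega$ be disjoint Cantor sets. Then there are $m\ge 1$ and pairwise disjoint Cantor sets*
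$$Q_i'\subseteq Q_i\quad(0\le i\le s),\qquad D_1,\dots,D_{2m}\subseteq Q_0,$$
*with the following property. Let $U$ be the union of all these sets, and put $b_l=l\bmod2$. For all $g\in\mathcal G$, $z\in U^k$ and $x_l\in D_l$,*
$$\frac1{2m}\sum_{l=1}^{2m}|g(z,x_l)-b_l|\ge\frac12-\varepsilon. \tag{2}$$

*Proof.* Fix homeomorphisms $e_i\colon\mathbf C\to Q_i$. Colour a set $\{t_1<\dots<t_q\}\subseteq\mathbf C$, $q\le k+1$, by the table of the integers
$$\Big\lfloor \varepsilon^{-1}g\big(e_{i_1}(t_{\alpha_1}),\dots,e_{i_k}(t_{\alpha_k}),\,e_0(t_\alpha)\big)\Big\rfloor .$$
The table is indexed by $g\in\mathcal G$, by $i_1,\dots,i_k\in\{0,\dots,s\}$ and by $\alpha_1,\dots,\alpha_k,\alpha\in\{1,\dots,q\}$. This colouring is Borel and has finitely many colours. Let $T$ be given by Lemma 3.3.

Take $m\ge5k^2/\varepsilon$. Intersecting $T$ with suitable cylinders, choose perfect subsets $T_0<T_1<\dots<T_{2m}$ of $T$. Put $Q_i'=e_i(T_0)$ and $D_l=e_0(T_l)$.

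Fix $g$ and $z\in U^k$. Every coordinate of $z$ has the form $e_i(t)$ with $t\in T$. Let $Z$ be the set of these parameters $t$, and apply Lemma 3.4. As $t$ runs over a piece disjoint from $Z$, the set $Z\cup\{t\}$ keeps its colour and all its members keep their ranks. Hence
$$t\mapsto\lfloor\varepsilon^{-1}g(z,e_0(t))\rfloor$$
is constant on each of the at most $5k^2$ pieces.

Write $x_l=e_0(u_l)$, so that $u_1<\dots<u_{2m}$. The pieces are order-convex. Therefore, for all but at most $5k^2$ of the indices $l\le m$, the points $u_{2l-1}$ and $u_{2l}$ lie in one piece. For such an index,
$$|g(z,x_{2l-1})-1|+|g(z,x_{2l})|=1-g(z,x_{2l-1})+g(z,x_{2l})\ge1-\varepsilon.$$
The left side of (2) is thus at least $(1-\varepsilon)^2/2\ge1/2-\varepsilon$. ∎

### 4.3. Proof of Theorem 4.1

Choose $\varepsilon\in(0,1/2)$ with $a_k\le1/2-\varepsilon$ for all $k$. Put $k_0=-1$, and choose $1\le k_1<k_2<\dots$ so that
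$$a_k\le(1/2-\varepsilon)\,2^{-j}\qquad\text{whenever }k>k_j. \tag{3}$$
Let $\mathcal G_j$ consist of the functions
$$(z_1,\dots,z_{k_j},x)\mapsto\mathcal L_k\big((z_1,y_1),\dots,(z_k,y_k)\big)(x),\qquad k\le k_j,\quad y\in\{0,1\}^k.$$

We maintain a finite family of disjoint Cantor sets. One of them is called the *reserve*, and the others are *cells*. Initially there are no cells, and the reserve is any Cantor set in $\Omega$. Stage $j=1,2,\dots$ has three steps.

1. Apply Lemma 4.4 to $\mathcal G_j$, with the reserve as $Q_0$ and the cells as $Q_1,\dots,Q_s$. Denote the resulting $m$, $D_l$ and $U$ by $m_j$, $D_{j,l}$ and $U_j$.
2. Make $Q_0'$ the reserve, replace each cell $Q_i$ by $Q_i'$, and add the sets $D_{j,l}$ as new cells.
3. Replace every cell by two disjoint Cantor subsets of it of diameter at most $2^{-j}$.

The descendants of $D_{j,l}$ form a binary tree of nested compact sets whose diameters tend to zero. They determine a Cantor set $D^*_{j,l}\subseteq D_{j,l}$, and these sets are pairwise disjoint. Let $\nu_{j,l}$ be a non-atomic probability measure on $D^*_{j,l}$. Define
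$$\mu=\sum_{j\ge1}\frac{2^{-j}}{2m_j}\sum_{l=1}^{2m_j}\nu_{j,l},$$
and let the target equal $b_l$ on $D^*_{j,l}$ and $0$ elsewhere.

Every $D^*_{i,l}$ lies in every $U_j$. Indeed, if $i\le j$, it is covered by the cells present after step 2 of stage $j$. If $i>j$, it lies in the reserve of that stage. Since $U_j$ is compact, the support $S$ of $\mu$ is compact and is contained in every $U_j$.

Let $\sigma\in(S\times\{0,1\})^k$, where $k_{j-1}<k\le k_j$. For every $i\ge j$, the classifier $\mathcal L_k(\sigma)$ equals $g(z,\cdot)$ for some $g\in\mathcal G_i$ and $z\in U_i^{k_i}$. Integrate (2) with $x_l$ distributed according to $\nu_{i,l}$. This shows that the sets $D^*_{i,1},\dots,D^*_{i,2m_i}$ contribute at least $2^{-i}(1/2-\varepsilon)$ to the error. Summing over $i\ge j$ and using (3), we get
$$\operatorname{err}(\mathcal L_k(\sigma))\ge(1/2-\varepsilon)\,2^{-(j-1)}\ge a_k.\qquad∎$$

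### 4.4. Variations

**Remark 4.5** (side information). Suppose that $k$ examples come with a message from a finite set, whose size may be any function of $k$. Theorem 4.1 is unchanged, because the families $\mathcal G_j$ remain finite.

**Remark 4.6** (known sample size). Bounded size remains impossible if the learner is also told the size $n$ of the original sample. Each member of $\mathcal G$ in Lemma 4.4 is now a sequence $(g_n)$. Colour the sets with at most $k+3$ elements, add two indices $\beta\ne\gamma$ to the table, and evaluate $g_n$ at $n=\Delta(t_\beta,t_\gamma)$. Take $m\ge5(k+2)^2/\varepsilon$.

Adding any two points $u\ne v$ of $T$ to the set $Z$ now proves (2) for $n=\Delta(u,v)$, and there are infinitely many such $n$. So for each $j$ there are infinitely many $n$ at which every choice of at most $k_j$ examples has error at least $2^{-j}(1/2-\varepsilon)$. The size of a consistent rule cannot be bounded in probability.

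**Remark 4.7** (measurability). It suffices for the learner to be universally measurable. The colouring then agrees with a Borel colouring outside null sets $N_q\subseteq\mathbf C^q$ for the powers of the coin-tossing measure. By Mycielski's theorem [21], some perfect set $P$ has no $q$-tuple of distinct points in $N_q$, for any $q$. Apply Lemma 3.3 inside $P$.

## 5. Two examples are enough

### 5.1. A rule with a seed

**Theorem 5.1.** *On every domain there is a seeded compression rule of size two that is strongly consistent whenever $\mu$ is not finitely supported. Its learner ignores the labels and the order of the two examples.*

A Borel isomorphism carries problems to problems and preserves the errors of classifiers [22]. We may therefore identify $\Omega$ with $\mathbf C$. Let $h_1,h_2,\dots$ list the $\{0,1\}$-valued functions that depend on finitely many coordinates. Every Borel set can be approximated in measure by clopen sets, so
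$$\inf_i\operatorname{err}(h_i)=\ell^*\qquad\text{for every problem.} \tag{4}$$

In this section the selector always retains a pair whose classifier has the smallest empirical error on the whole sample. The following lemma uses the usual union bound for compression [18].

**Lemma 5.2.** *Suppose that a learner $\mathcal L(x,x')$, using two unlabelled points, satisfies*
$$(\mu\otimes\mu)\{(x,x')\colon\mathcal L(x,x')=h_i\}>0\qquad\text{for every }i. \tag{5}$$
*Then the resulting rule is strongly consistent.*

*Proof.* Fix two indices of the sample. The classifier they produce is independent of the other $n-2$ examples. By Hoeffding's inequality, its empirical error on those examples differs from its error by more than $\delta_n=\sqrt{2\ln n/(n-2)}$ with probability at most $2n^{-4}$.

Take the union over all pairs and apply the Borel–Cantelli lemma. Almost surely, for all large $n$, the error of every pair is within $\delta_n+2/n$ of its empirical error on the whole sample.

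By (5), almost surely every $h_i$ is produced by some pair once $n$ is large. So the upper limit of the error of the rule is at most $\operatorname{err}(h_i)$ for every $i$. Now use (4). ∎

*Proof of Theorem 5.1.* The seed assigns to the finite binary words $w$ independent integers $\omega(w)$, with $\mathbb P\{\omega(w)=i\}=2^{-i}$. Put
$$\mathcal L^\omega(x,x')=h_{\omega(x\wedge x')}\quad\text{for }x\ne x',\qquad\mathcal L^\omega(x,x)=h_1.$$

The support of $\mu$ in $\mathbf C$ is infinite, so infinitely many words split it. Almost surely $\omega$ takes every value on these words. For each such word $w$, the pairs with $x\wedge x'=w$ have measure $2\mu[w0]\,\mu[w1]>0$. Hence (5) holds for almost every seed. ∎

**Remark 5.3.** Fix any prior on non-atomic problems. By Fubini's theorem, some value of the seed gives a deterministic rule of size two that is consistent for almost every problem. So Theorem 4.1 cannot be proved by drawing the hard problem from a prior chosen independently of the learner, as is done for Theorem 2.1.

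In the other direction, no value of the seed can have positive probability, since Theorem 4.1 would apply to that value. A finite number of shared random bits is therefore not enough.

### 5.2. Removing the seed in Euclidean space

A *gauge* is a continuous, strictly increasing function $\psi\colon[0,\infty)\to[0,\infty)$ with $\psi(0)=0$. A set is *$\psi$-null* if it has countable covers by balls, of radii $\rho_i$, with $\sum_i\psi(\rho_i)$ arbitrarily small.

**Theorem 5.4.** *For every gauge $\psi$ there is a compression rule of size two on $\mathbb R^p$, without a seed, that is strongly consistent whenever $\mu$ is not concentrated on a $\psi$-null set. Its learner uses only the distance between the two points.*

*Proof.* Put $r_1=1$. Given $r_j$, partition $[-j,j]^p$ into a finite number $N_j$ of Borel sets of diameter at most $r_j$. Choose $0<r_{j+1}\le r_j/2$ with $N_j\psi(r_{j+1})\le2^{-j}$. Let the sequence $i(j)$ take every positive integer value infinitely often. Define
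$$\mathcal L(x,x')=h_{i(j)}\qquad\text{if }r_{j+1}<\|x-x'\|\le r_j, \tag{6}$$
and $\mathcal L(x,x')=h_1$ otherwise.

Let $J$ be the set of those $j$ for which the pairs in (6) have measure zero. If $J$ is finite, then (5) holds and we are done.

Suppose that $J$ is infinite. Let $j\in J$, and let $B$ be one of the $N_j$ sets. Almost every pair in $B\times B$ is at distance at most $r_{j+1}$. By Fubini's theorem, a single ball of radius $r_{j+1}$ contains $\mu$-almost all of $B$. Let $E_j$ be the union of these $N_j$ balls.

Almost every point belongs to $E_j$ for all large $j\in J$. The set of such points is $\psi$-null, since $\sum_jN_j\psi(r_{j+1})<\infty$. This contradicts the assumption on $\mu$. ∎

**Example 5.5.** If $\psi(r)=1/\ln(1/r)$ near zero, then every $\psi$-null set has Hausdorff dimension zero. So one deterministic rule of size two is consistent under all distributions with a density, and more generally under all those not concentrated on a set of dimension zero. The measures in Theorem 4.1 must in general be extremely thin.

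## 6. The information carried by $k$ examples

### 6.1. Statement of the result

Partition $\Omega$ into $d$ uncountable Borel *blocks* $B_1,\dots,B_d$. Let $\mathcal H_d$ consist of the $2^d$ binary functions that are constant on the blocks. This class has VC dimension $d$. A *$d$-problem* is a noiseless non-atomic problem with target in $\mathcal H_d$.

In this section learners take values in $\{0,1\}$ and receive an unordered set of labelled examples, so that the order carries no information. Logarithms are to base 2. Fix $\varepsilon\in(0,1/2)$, let $H$ be the binary entropy function, and put $c=1-H(\varepsilon)$.

**Theorem 6.1.** *The following hold as $d\to\infty$.*

**(a)** *Let $k(d)$ be the least $k$ for which some rule of size at most $k$, without a seed, satisfies $\lim_n\mathbb P\{\operatorname{err}\le\varepsilon\}=1$ on every $d$-problem. Then*
$$k(d)=(c+o(1))\frac d{\log d}.$$

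**(b)** *Fix $k\ge2$. Let $n(d)$ be the least sample size at which some seeded rule of size at most $k$ satisfies $\mathbb P\{\operatorname{err}\le\varepsilon\}\ge1/2$ on every $d$-problem. Then*
$$(k-1)\log n(d)=(c+o(1))\,d.$$

**(c)** *For large $d$, every seeded rule of size at most one has a $d$-problem on which, with probability at least $3/4$, its error exceeds $\varepsilon$ at all sample sizes.*

For comparison, exact compression of finite samples requires size linear in $d$ [7]. Part (c) shows that the number two in Theorem 5.1 is optimal.

We need two versions of standard estimates from rate-distortion theory [23].

**Lemma 6.2.** *There is a set $\Lambda\subseteq\mathcal H_d$ with $\log|\Lambda|\le(c+o(1))d$ that contains, for every $d$-problem, a classifier of error at most $\varepsilon-1/d$.*

*Proof.* Round the masses of the blocks up to multiples of $d^{-2}$. The rounded weights add up to at most $1+1/d$. Put $s=\lfloor\varepsilon d\rfloor-2$. A uniformly random set of $s$ blocks has expected weight at most $\varepsilon-3/(2d)$. By Markov's inequality, its weight is at most $\varepsilon-1/d$ with probability at least $1/d$.

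Hence a uniformly random member of $\mathcal H_d$ differs from a given target on blocks of total weight at most $\varepsilon-1/d$ with probability at least
$$\theta=\frac1d\binom ds2^{-d}=2^{-(c+o(1))d}.$$
The probability that $\lceil d^2/\theta\rceil$ independent draws all fail is at most $e^{-d^2}$. There are at most $2^d(d^2+1)^d$ pairs of a target and a rounded weight vector. For large $d$, some outcome of the draws serves them all. ∎

**Lemma 6.3.** *Suppose that $\mu(B_i)=1/d$ for all $i$, and let $k=o(d)$. Fix a list of $M$ classifiers, and draw the target uniformly from $\mathcal H_d$. Consider all classifiers that agree with some member of the list $\mu$-almost everywhere outside at most $k$ blocks. The probability that one of them has error at most $\varepsilon$ is at most $M\,2^{-(c+o(1))d}$.*

*Proof.* On this event some member of the list has error at most $\varepsilon+k/d$. The error of a fixed classifier is the average of its conditional errors on the $d$ blocks. These are independent, lie in $[0,1]$ and have mean $1/2$. By Hoeffding's inequality in its entropy form [14, Theorem 1], their average is at most $\varepsilon+k/d$ with probability at most $2^{-d(1-H(\varepsilon+k/d))}$. Take the union over the list. ∎

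### 6.2. The upper bounds

Identify $\Omega$ with $\mathbf C$ as in Section 5. The selector finds a member $\hat g$ of $\Lambda$ with the smallest empirical error. Hoeffding's inequality, with deviation $1/(2d)$, gives
$$\mathbb P\{\operatorname{err}(\hat g)>\varepsilon\}\le2^{d+1}e^{-n/(2d^2)}. \tag{7}$$
It remains to pass $\hat g$ to the learner.

*Part (a).* Let $\delta>0$ and $k=\lceil(c+\delta)d/\log d\rceil$. For large $d$ we have $(k-1)!\ge|\Lambda|$. Fix a map from the types of size $k$ onto $\Lambda$. The learner applies this map to the type of the retained set, and outputs $0$ on any other input.

The support of a non-atomic measure on $\mathbf C$ is perfect, so by Lemma 3.1 it contains sets of every type. Small perturbations of the points do not change the type. Thus every type has positive $\mu^k$-probability, and almost surely all types eventually occur in the sample. The selector retains a set whose type is mapped to $\hat g$. By (7), $k(d)\le k$.

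*Part (b).* Define the *signature* of a $k$-element subset of $\mathbf C$ by cutting its points at the least length at which the $k$ prefixes are distinct. The signature is the set of these prefixes. We claim that the $k$-element subsets of any $n$-element set have at least $\binom{n-1}{k-1}$ different signatures.

List the splitting words of the $n$-element set as $w_1,\dots,w_{n-1}$, in order of non-decreasing length. Splitting successively at $w_1,\dots,w_j$ divides the set into $j+1$ groups. Two of the groups are its parts in $[w_j0]$ and $[w_j1]$. Points in different groups have their longest common prefix among $w_1,\dots,w_j$.

Choose a point from each of these two groups, and a point from each of $k-2$ of the other $j-1$ groups. The signature of the chosen set consists of prefixes of length $|w_j|+1$. It determines $j$, because $w_j$ is the last word in our list that splits the chosen set. It then determines the chosen groups as well. The number of signatures is therefore at least
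$$\sum_{j=1}^{n-1}\binom{j-1}{k-2}=\binom{n-1}{k-1}.$$

There are countably many possible signatures. The seed assigns to them independent uniformly distributed members of $\Lambda$, and the learner outputs the member assigned to the signature of the retained set. The sample points are almost surely distinct. Given the sample, the probability that no subset yields $\hat g$ is at most
$$\exp\left(-\binom{n-1}{k-1}\Big/|\Lambda|\right).$$
For a suitable $n=2^{(c+o(1))d/(k-1)}$, both this quantity and (7) are below $1/4$. ∎

### 6.3. The lower bound without a seed

Fix $\delta\in(0,c)$, put $k=\lfloor(c-\delta)d/\log d\rfloor$, and let $\mathcal L$ be a learner. Choose homeomorphic embeddings $e_i\colon\mathbf C\to B_i$. Colour a set $\{t_1<\dots<t_q\}$, $q\le k+1$, by the table of the values
$$\mathcal L\big(\{(e_{i_u}(t_u),y_u)\colon u\ne\alpha\}\big)\big(e_{i_\alpha}(t_\alpha)\big).$$
It is indexed by $i_1,\dots,i_q\le d$, by $y\in\{0,1\}^q$ and by $\alpha\le q$.

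Let $T$ be given by Lemma 3.3. Choose $d$ cylinders of a common length $\lambda$ that meet $T$, and let $T_1<\dots<T_d$ be their intersections with $T$. Let $\mu$ be a non-atomic measure giving mass $1/d$ to each $e_i(T_i)$.

A retained set corresponds to a labelled set $Z\subseteq\bigcup_iT_i$. Its *profile* consists of the numbers $|Z\cap T_i|$, the labels listed in the order of the points, and the type of $Z$. The number of profiles of sets with at most $k$ elements is at most
$$M=\binom{d+k}k2^kk!,\qquad\text{and}\qquad\log M\le(c-\delta+o(1))d.$$

Suppose that $Z\cap T_i=\emptyset$ and $t\in T_i$. Consider two consecutive points of $Z\cup\{t\}$. If they lie in different sets $T_j$, their value of $\Delta$ is less than $\lambda$ and is determined by those sets. If they lie in the same $T_j$, their value of $\Delta$ is at least $\lambda$, and they are consecutive points of $Z$. Hence $i$ and the profile determine the type of $Z\cup\{t\}$. They also determine the rank of $t$, and the block and label at every other rank. So they determine the prediction at $e_i(t)$.

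Thus every possible output agrees, outside at most $k$ blocks, with one of $M$ fixed classifiers $\mu$-almost everywhere. By Lemma 6.3, for large $d$ there is a target for which all of these outputs have error greater than $\varepsilon$. Hence $k(d)>k$, and (a) is proved. ∎

### 6.4. The lower bound with a seed

Fix $k\ge1$ and a seeded learner $\mathcal L^\omega$. We shall find a measure on which the learner can read only as many digits of the retained points as are needed to tell them apart.

*Step 1: continuity in probability.* For $q\le k$ and $y\in\{0,1\}^q$, let $F_{q,y}(z_1,\dots,z_q,x)$ be the random variable
$$\omega\mapsto\mathcal L^\omega\big(\{(z_1,y_1),\dots,(z_q,y_q)\}\big)(x).$$
By Fubini's theorem, $F_{q,y}$ is a Borel map into the separable space $L^1(\mathbb P)$.

We use two facts. A Borel map from $\mathbf C^r$ to a separable metric space has a continuous restriction to some comeagre set [15, Theorem 8.38]. Given countably many comeagre sets $R_m\subseteq\mathbf C^{r_m}$, there is a perfect set all of whose $r_m$-tuples of distinct points lie in $R_m$, for every $m$ (the Kuratowski–Mycielski theorem [15, Theorem 19.1]).

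Apply these facts to the finitely many maps $F_{q,y}\circ(e_{i_1}\times\dots\times e_{i_{q+1}})$, with $e_i$ as in Section 6.3. Choose disjoint perfect subsets $T_1,\dots,T_d$ of the resulting perfect set, and put $K=\bigcup_ie_i(T_i)$. Every $F_{q,y}$ is then continuous on the set of tuples of distinct points of $K$.

*Step 2: the measure.* Put
$$N_j=(k+1)2^k(d+j+1)^{k+1},\qquad\delta_j=2^{-j-4}/N_j.$$
At stage $j\ge0$ we construct $d+j$ disjoint relatively clopen *cells* in $K$, each with a marked point.

At stage $0$, mark one point in each $e_i(T_i)$. At each later stage, mark a second point in one existing cell and keep the other marks. Choose this cell in rotation, so that every line of descent is split infinitely often.

The cells of stage $j$ are disjoint neighbourhoods of the marked points. Each is contained in its parent cell, or in the corresponding $e_i(T_i)$ if $j=0$. By Step 1 we can make them so small that their diameters are at most $2^{-j}$, and every $F_{q,y}$ oscillates by at most $\delta_j$ on every product of $q+1$ distinct cells.

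The points covered at all stages form a Cantor set $K^*$ that has a Cantor set as its part in each block. Let $\mu$ be a non-atomic measure on $K^*$ giving mass $1/d$ to each block.

*Step 3: further digits do not matter.* For a label vector $y$ and $q+1$ distinct cells of one stage, call $F_{q,y}$, evaluated at their marked points, the *value* of this tuple of cells. It is a random bit.

Consider a tuple of stage $j+1$ whose parents are distinct. Its value differs from the value of the tuple of parents with probability at most $\delta_j$. Counting the choices of $q$ and $y$, there are at most $N_j$ such comparisons. So the event $G$ that no difference occurs at any stage has probability at least
$$1-\sum_{j\ge0}N_j\delta_j=7/8.$$

Fix $y$ and distinct points $z_1,\dots,z_q\in K^*$. Let $j_0$ be the first stage at which they lie in distinct cells, and let $x\in K^*$ lie in a block containing none of them. For $j\ge j_0$, let $V_j$ be the value of the tuple of cells of stage $j$ containing $z_1,\dots,z_q,x$. On $G$ we have $V_j=V_{j_0}$, and $\mathbb P\{F_{q,y}(z,x)\ne V_j\}\le\delta_j\to0$. Therefore
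$$F_{q,y}(z,x)=V_{j_0}\qquad\text{almost surely on }G. \tag{8}$$

Apply Fubini's theorem to (8). For almost every seed in $G$ and almost every sample, the following holds for every labelled subset of at most $k$ sample points. Outside the blocks that the subset meets, its classifier is determined $\mu$-almost everywhere by the seed, the stage $j_0$, the cells occupied by the subset at that stage, and their labels.

*Step 4: counting.* For $j_0=0$ there are at most $(d+1)^k$ choices of cells. If $j_0>0$, then $k\ge2$, and the two cells created by the split at stage $j_0$ both contain a retained point. Such a split increases the number of cells occupied by the sample. For a sample of size $n$ there are thus at most $n-1$ possible stages. At each of them, the remaining cells can be chosen in at most $(n+1)^{k-2}$ ways.

Including the labels, we obtain a list of at most
$$M=2^k\big((d+1)^k+(n+1)^{k-1}\big)$$
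classifiers, as in Lemma 6.3. The list depends on the seed and on the unlabelled sample, but not on the target. For a uniformly random target, therefore,
$$\mathbb P\{\operatorname{err}\le\varepsilon\}\le\frac18+M\,2^{-(c+o(1))d}. \tag{9}$$
If the success probability is at least $1/2$ for every target, then (9) gives $(k-1)\log n\ge(c+o(1))d$. This proves (b).

For $k=1$ only the case $j_0=0$ occurs. The list then has at most $2(d+1)$ members and depends only on the seed. So the probability that the error is at most $\varepsilon$ at *some* sample size, averaged over the targets, is at most $1/8+o(1)$. For large $d$, some target makes it at most $1/4$. This proves (c). ∎

## 7. Discussion

We have determined the least number of examples that a rule must keep in order to be consistent under all non-atomic distributions. With a shared random seed it is two. Without one, no finite number suffices, and the error has no guaranteed rate in terms of the number of examples kept.

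The rules of Sections 5 and 6 are codes, and we do not propose them for practical use. By Theorem 6.1(b), a fixed size already forces the sample to be exponential in $d$ for the class $\mathcal H_d$. What these rules show is how far lower bounds for data selection can go. Theorem 4.1 assumes only measurability of the learner, and Theorem 5.4 shows that its singular distributions are then unavoidable. A similar lower bound for distributions with a density must assume something more about the learner.

We leave open the corresponding question for a prescribed concept class. Our construction adapts both the marginal and the target to the learner, so it needs a rich supply of targets. For which classes can a deterministic learner reach arbitrarily small error from a number of hand-picked examples that depends only on the problem?

## References

[1] N. Alon, R. Livni, M. Malliaris, S. Moran, Private PAC learning implies finite Littlestone dimension, in: Proc. STOC, 2019.

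[2] F. Ayed, S. Hayou, Data pruning and neural scaling laws: fundamental limitations of score-based algorithms, Trans. Mach. Learn. Res. (2023).

[3] A. Blass, A partition theorem for perfect sets, Proc. Amer. Math. Soc. 82 (1981) 271–277.

[4] Y. Cai, V. Gupta, Y. Jiang, C. Liaw, A. Mehta, S. Moran, G. Velegkas, D. Wang, M. K. Warmuth, Near-quadratic sample compression for all VC classes, arXiv:2611.25011 (2026).

[5] L. Devroye, Any discrimination rule can have an arbitrarily bad probability of error for finite sample size, IEEE Trans. Pattern Anal. Mach. Intell. 4 (1982) 154–157.

[6] L. Devroye, L. Györfi, G. Lugosi, A Probabilistic Theory of Pattern Recognition, Springer, 1996.

[7] S. Floyd, M. Warmuth, Sample compression, learnability, and the Vapnik–Chervonenkis dimension, Machine Learning 21 (1995) 269–304.

[8] S. A. Goldman, H. D. Mathias, Teaching a smarter learner, J. Comput. System Sci. 52 (1996) 255–267.

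[9] L. Györfi, R. Weiss, Universal consistency and rates of convergence of multiclass prototype algorithms in metric spaces, J. Mach. Learn. Res. 22 (2021).

[10] S. Hanneke, A. Kontorovich, S. Sabato, R. Weiss, Universal Bayes consistency in metric spaces, Ann. Statist. 49 (2021) 2129–2150.

[11] S. Hanneke, S. Moran, A. Shlimovich, A. Yehudayoff, Data selection for ERMs, in: Proc. COLT, 2025.

[12] K. P. Hart, Machine learning and the Continuum Hypothesis, Nieuw Arch. Wiskd. (5) 20 (2019).

[13] P. E. Hart, The condensed nearest neighbor rule, IEEE Trans. Inform. Theory 14 (1968) 515–516.

[14] W. Hoeffding, Probability inequalities for sums of bounded random variables, J. Amer. Statist. Assoc. 58 (1963) 13–30.

[15] A. S. Kechris, Classical Descriptive Set Theory, Springer, 1995.

[16] O. Kerem, R. Weiss, On error and compression rates for prototype rules, in: Proc. AAAI, 2023.

[17] A. Kontorovich, S. Sabato, R. Weiss, Nearest-neighbor sample compression: efficiency, consistency, infinite dimensions, in: Proc. NIPS, 2017.

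[18] N. Littlestone, M. Warmuth, Relating data compression and learnability, manuscript, 1986.

[19] Y. Ma, R. Nowak, P. Rigollet, X. Zhang, X. Zhu, Teacher improves learning by selecting a training subset, in: Proc. AISTATS, 2018.

[20] S. Moran, A. Yehudayoff, Sample compression schemes for VC classes, J. ACM 63 (2016), Article 21.

[21] J. Mycielski, Algebraic independence and measure, Fund. Math. 61 (1967) 165–169.

[22] V. Pestov, Is the $k$-NN classifier in high dimensions affected by the curse of dimensionality?, Comput. Math. Appl. 65 (2013) 1427–1437.

[23] C. E. Shannon, Coding theorems for a discrete source with a fidelity criterion, IRE Nat. Conv. Rec., Part 4 (1959) 142–163.

[24] B. Sorscher, R. Geirhos, S. Shekhar, S. Ganguli, A. Morcos, Beyond neural scaling laws: beating power law scaling via data pruning, in: Proc. NeurIPS, 2022.

[25] A. C. Yao, Should tables be sorted?, J. ACM 28 (1981) 615–628.
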